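# Independent Instruments Obey an Order Condition: Nonparametric Identification and Distribution Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument with $m$ values gives $m$ moment equations for a causal function. If the instrument is independent of the noise, it gives a continuum of equations, and it has been hoped that these identify the function nonparametrically. We prove that, for continuous covariates and light-tailed noise, they never do. In every such design, the identified linear functionals form a space of dimension at most $m$, and every other linear functional can take any real value. For a relevant binary instrument, independence identifies exactly the same linear functionals as mean independence. Local identification fails as well, and in Gaussian designs it fails even in the supremum norm. The tail condition is essentially sharp: with heavier tails, one binary instrument can identify every integrable function. The main tool is a purification theorem, which turns randomized solutions of the independence restriction into exact deterministic ones. It also shows that the non-convex problem of optimal invariant prediction has the value of a linear program.

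## 1 Introduction

Instrumental variable (IV) methods recover a causal function $f^0$ from the confounded equation $Y=f^0(X)+\varepsilon$ by using an exogenous variable $Z$. The classical theory rests on the moment restriction $\mathbb E[\varepsilon\mid Z]=0$ (Newey & Powell, 2003). If $Z$ takes $m$ values, this determines at most $m$ linear functionals of $f^0$. This order condition is a serious obstacle, since many credible instruments are binary and many treatments are continuous.

The arguments that justify an instrument usually give the stronger statement $\varepsilon\perp\!\!\!\perp Z$. Saengkyongam et al. (2022) show that this can identify more than $m$ parameters of a parametric model. They propose the estimator HSIC-X, combine it with neural networks, and base a theory of distribution generalization on the square-integrable solutions of the independence restriction. Dunker et al. (2014) and Centorrino et al. (2019) show that the linearized restriction can be injective on $L^2$, even for binary $Z$. These results suggest that independence removes the order condition, but the solution set of the nonlinear equation itself has not been described.

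In Section 2, we determine its image under every finite collection of linear functionals. The order condition turns out to survive. This holds in any dimension, for any first stage and any confounding, provided that $X$ has no atoms and the noise satisfies Carleman's moment condition. Conversely, under Krein's heavy-tail condition, a binary instrument can identify $f^0$ completely. For noise densities proportional to $\exp(-|e|^\vartheta)$, identification by a finitely valued instrument is thus possible if and only if $\vartheta<1$.

Section 3 contains the purification theorem behind these results, and its consequence for confidence regions when $f^0$ is known to be smooth. In Section 4, we apply it to distribution generalization. Section 5 revisits examples from the literature. The proofs are collected in Appendix A.

### 1.1 Further Related Work

The closest global result is due to Loh (2019). He proves generic identification for discrete $X$. For continuous $X$ and a restricted class of functions, he proves identification on a topologically generic set of densities. Our theorem shows that, with light tails, a restriction on the class is indispensable. Centorrino et al. (2019, Assumption 2.2 of the May 2019 version) give a sufficient condition for global identification in $L^2$. It cannot be met in the setting of Theorem 2.1. Chen et al. (2014) explain why an injective derivative need not give local identification. We show that here it never does in $L^2$.

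Torgovitsky (2015), D'Haultfœuille & Février (2015), Holovchak et al. (2025) and Gunsilius (2026) obtain identification from discrete instruments by also restricting the first stage. Gnecco et al. (2023) and Holovchak et al. (2026) construct invariant predictors under structural assumptions of this type.

Purification under finitely many constraints goes back to Dvoretzky et al. (1951). With infinitely many constraints it fails in general, unless $X$ carries randomness on which the constraints do not depend (Jaśkiewicz & Nowak, 2017). We assume no such randomness. Closer in spirit is the matching of finitely many marginals by Gutmann et al. (1991).

Our proofs borrow several ideas. The Baire category method comes from differential inclusions (Cellina, 1980; De Lellis & Székelyhidi, 2009). The identity in Lemma A.2 is Cramer's rule in a convolution algebra, whose simplest case is the cross-relation of blind deconvolution (Xu et al., 1995). Lemma A.3 uses Tauberian theorems and the Fourier–Carleman transform of mean-periodic functions (Kahane, 1959). The use of Hardy spaces under Krein's condition is classical (Lin, 1997).

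## 2 Identifiability from Independence

We consider the structural causal model (SCM) of Saengkyongam et al. (2022),
$$Z:=\epsilon_Z,\qquad U:=\epsilon_U,\qquad X:=g(Z,U,\epsilon_X),\qquad Y:=f^0(X)+h(U,\epsilon_Y),$$
with jointly independent noise variables, and write $\varepsilon:=h(U,\epsilon_Y)$. Throughout, we assume the following.

- $Z\in\{1,\dots,m\}$, with probabilities $\pi_z>0$.
- The law $\mu$ of $X\in\mathbb R^d$ has no atoms.
- $f^0\in L^2(\mu)$, $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2<\infty$.

We write $\langle v,f\rangle=\int vf\,d\mu$. Such functionals include weighted average derivatives and average effects of changing the treatment distribution. The two restrictions define the sets
$$\mathcal F_{\rm mom}:=\{f\in L^2(\mu):\ \mathbb E[Y-f(X)\mid Z]=0\},$$
$$\mathcal F_{\rm ind}:=\{f\in L^2(\mu):\ Y-f(X)\perp\!\!\!\perp Z,\ \ \mathbb E[Y-f(X)]=0\}.$$
The set $\mathcal F_{\rm ind}$ is the sharp identified set of the SCM. Indeed, given $f\in\mathcal F_{\rm ind}$, take $U:=Y-f(X)$ and generate $X$ from its conditional law given $(Z,U)$. This reproduces the observed distribution with causal function $f$.

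For $t\in\mathbb R$, define
$$a_z(x,t):=\pi_z^{-1}\,\mathbb E\big[e^{it\varepsilon}\mathbf 1\{Z=z\}\mid X=x\big],\qquad A_t:=\operatorname{span}_{\mathbb C}\{a_z(\cdot,t):z\le m\},$$
and let $r:=\max_t\dim A_t\le m$. The function $p_z:=a_z(\cdot,0)$ is the $\mu$-density of $X$ given $Z=z$. We refer to the following conditions.

- **(T1)** All moments of $\varepsilon$ are finite and $\sum_{k\ge1}(\mathbb E|\varepsilon|^k)^{-1/k}=\infty$ (Carleman's condition).
- **(T2)** $\mathbb Ee^{\beta_0|\varepsilon|}<\infty$ for some $\beta_0>0$. This implies (T1).
- **(T3)** $\varepsilon=\gamma_Z(X)+B+N$, where the $\gamma_z$ are measurable, $|B|\le\rho$ for a constant $\rho\geq0$, and $N\perp\!\!\!\perp(X,B)\mid Z$.
- **(CR)** The rank is constant: $\dim A_t=r$ for all $t\in\mathbb R$.

Condition (T3) holds whenever $\varepsilon$ is bounded. It holds with $\rho=0$ whenever $(X,\varepsilon)$ is Gaussian given $Z$.

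**Theorem 2.1** (Order condition under independence). *Assume (T1) or (CR). As $t\to0$ with $t\neq0$, the spaces $A_t$ converge to the complexification of a real space $W\subset L^2(\mu)$. This space has dimension $r\le m$ and contains $p_1,\dots,p_m$ and the constants. Moreover:*

*(i) $\mathcal F_{\rm ind}\subset f^0+W^\perp$.*

*(ii) For every $\tilde f\in f^0+W^\perp$ and all $v_1,\dots,v_k\in L^2(\mu)$, there is $f\in\mathcal F_{\rm ind}$ with $\langle v_j,f\rangle=\langle v_j,\tilde f\rangle$ for all $j$.*

*(iii) In (ii), one can require any one of the following:*

- *$f-f^0\in L^p(\mu)$ for a prescribed $p<\infty$, if (T1) holds;*
- *$\int e^{\beta|f-f^0|}d\mu<\infty$ for a prescribed $\beta<\beta_0$, if (T2) holds;*
- *$f-f^0$ is bounded, if (T3) holds.*

*(iv) Every $L^2$-neighborhood of $f^0$ contains other elements of $\mathcal F_{\rm ind}$. If (T3) holds, so does the set $\{f:\|f-f^0\|_\infty\le L\}$ for every $L>7m\rho$.*

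Thus $\langle v,f^0\rangle$ is identified if $v\in W$, and otherwise its identified set is the whole real line. Part (iii) shows that it does not help to restrict the model to noise with some exponential moment, or to bounded noise.

If $p_1,\dots,p_m$ are linearly independent, they span $W$, and hence $f^0+W^\perp=\mathcal F_{\rm mom}$. This gives the following consequence.

**Corollary 2.2** (Independence versus mean independence). *Assume (T1) or (CR), and let the $m$ conditional laws of $X$ given $Z$ be linearly independent. Then $\mathcal F_{\rm ind}$ and $\mathcal F_{\rm mom}$ have the same image under every finite collection of continuous linear functionals. In particular, $\mathcal F_{\rm mom}$ is the weak closure of $\mathcal F_{\rm ind}$.*

For a binary instrument, the linear independence only says that $X$ is not independent of $Z$.

### 2.1 Heavy-Tailed Noise

The tail condition in Theorem 2.1 is not an artifact of the proof.

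**Theorem 2.3** (Identifiability with heavy tails). *Suppose that $\varepsilon$ has a conditional density $\varrho(e\mid x)\ge \underline p(e)\geq0$ given $X=x$, where*
$$\int_{\mathbb R}\frac{\log \underline p(e)}{1+e^2}\,de>-\infty.\tag{1}$$
*Then there is a conditional law for a binary $Z$ given $(X,\varepsilon)$ with the following properties. The variable $Z$ is uniform, $Z\perp\!\!\!\perp\varepsilon$ and $Z\perp\!\!\!\perp X$. If $f\in L^1(\mu)$ and $Y-f(X)\perp\!\!\!\perp Z$, then $f-f^0$ is constant. In particular, $\mathcal F_{\rm ind}=\{f^0\}$.*

Carleman's condition and Krein's condition (1) are the classical criteria for determinacy and indeterminacy in the moment problem. Densities proportional to $\exp(-|e|^\vartheta)$ satisfy the first for $\vartheta\ge1$ and the second for $\vartheta<1$. Even with heavy tails, Theorem 2.1 shows that an identifying design must violate (CR). Table 1 summarizes the results.

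*Table 1. Identifiability of $f^0$ from a finitely valued independent instrument.*

| Noise | Class allowed for $f-f^0$ | Is $f^0$ identified? |
|---|---|---|
| bounded, or jointly Gaussian with $X$ given $Z$ | bounded functions | never |
| has an exponential moment | functions with an exponential moment | never |
| satisfies Carleman's condition | $L^p$, for any $p<\infty$ | never |
| satisfies Krein's condition | $L^1$ | in some designs |

## 3 Independence-based IV with Randomized Functions

The independence restriction is nonlinear in $f$, but it becomes linear once $f$ may be random. Let $\nu=(\nu_x)$ be a Markov kernel, and draw $S\sim\nu_X$ given $(X,Y,Z)$. The randomized predictor $f^0(X)-S$ has residual $\varepsilon+S$. We call $\nu$ a *solution* if $\varepsilon+S\perp\!\!\!\perp Z$. With $\hat\nu(x,t):=\int e^{its}\nu_x(ds)$, this means that, for every $t\in\mathbb R$,
$$\int\hat\nu(x,t)\,a_z(x,t)\,\mu(dx)\quad\text{does not depend on }z.\tag{2}$$
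A solution is *deterministic* if $S=\delta(X)$ for some function $\delta$. If also $\delta\in L^2(\mu)$ has mean zero, then $f^0-\delta\in\mathcal F_{\rm ind}$.

We control the size of $S$ through a weight $w$ and an interval $I$, in one of three settings.

- **(S1)** $w(s)=(1+|s|)^p$ and $I=\mathbb R$. Either (T1) holds and $p\ge2$, or (CR) holds and $p=2$.
- **(S2)** $w(s)=e^{\beta|s|}$ and $I=\mathbb R$. Condition (T2) holds and $0<\beta<\beta_0$.
- **(S3)** $w=1$ and $I=(-L,L)$. Condition (T3) holds and $L>7m\rho$.

Let $\mathcal S_0$ be the convex set of solutions with $\mathbb Ew(S)<\infty$. In (S3), we also require that $S$ takes values in a compact subset of $I$. We write $\nu_n\to\nu$ if $\mathbb E\,\Psi(X,S_n)\to\mathbb E\,\Psi(X,S)$ for all continuous $\Psi$ such that $\Psi(x,s)/w(s)$ is bounded.

**Theorem 3.1** (Exact purification). *In each of (S1)–(S3), every $\nu\in\mathcal S_0$ is the limit of deterministic solutions $\delta_n$ that take values in $\bar I$ and satisfy $\mathbb Ew(\delta_n(X))<\infty$.*

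*Furthermore, let $\Phi(\nu):=(\mathbb E[v_j(X)S])_{j\le k}$ for some $v_1,\dots,v_k\in L^2(\mu)$. If $\Phi(\nu)$ lies in the relative interior of $\Phi(\mathcal S_0)$, then one can achieve $\Phi(\delta_n)=\Phi(\nu)$ for all $n$.*

A rapidly oscillating function imitates a random one, so approximate solutions are easy to find. The difficulty is to make the error exactly zero, because the linearized equation is ill-posed and may have no kernel.

We avoid inverting it. Since convolution is commutative, certain determinants give perturbations that leave (2) exactly unchanged. A Tauberian theorem shows that these approximate all the oscillations we need. The remaining error affects only the positivity of $\nu$. It is repaired by adding a small measure that does not depend on $x$, which preserves (2) because $\varepsilon\perp\!\!\!\perp Z$.

### 3.1 Confidence Regions

The functions produced by Theorem 3.1 are measurable, and we do not claim that they are continuous. Nevertheless, they also limit inference about smooth causal functions.

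**Corollary 3.2** (No informative confidence regions). *Assume (T1) or (CR), and let $Y$ have a Lebesgue density given $(X,Z)$. Let $v\in L^2(\mu)\setminus W$, and let $\mathcal G$ be a dense linear subspace of $L^2(\mu)$, such as $C_c^\infty(\mathbb R^d)$. Suppose that $\hat C_n$, computed from $n$ i.i.d. observations, covers $\langle v,f\rangle$ with probability at least $1-\alpha$ in every IV model with the given law of $(X,Z)$ and a causal function $f\in\mathcal G$. Then, under the true distribution, $\mathbb P(y\in\hat C_n)\ge1-\alpha$ for every $y\in\mathbb R$.*

The step from Theorem 2.1 to this corollary is in the style of Bahadur & Savage (1956).

## 4 Distribution Generalization

Let $\mathcal F_{\rm inv}:=\mathcal F_{\rm ind}+\mathbb R$. The risk of a predictor in $\mathcal F_{\rm inv}$ does not change under interventions on $Z$ within its support. Saengkyongam et al. (2022) therefore propose to minimize the risk over $\mathcal F_{\rm inv}$, which is the population target of their estimator HSIC-X-pen. This problem is non-convex, but its convex relaxation is exact.

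Let $\mathcal P_{\rm inv}$ be the set of square-integrable randomized predictors $\hat Y$ with $\hat Y\perp\!\!\!\perp(Y,Z)\mid X$ and $Y-\hat Y\perp\!\!\!\perp Z$.

**Theorem 4.1** (Invariant prediction is a linear program). *Assume (T1) or (CR). For every continuous loss $\ell$ of at most quadratic growth,*
$$\inf_{f\in\mathcal F_{\rm inv}}\mathbb E\,\ell(Y-f(X))=\inf_{\hat Y\in\mathcal P_{\rm inv}}\mathbb E\,\ell(Y-\hat Y).$$
*For the squared loss, the common value equals*
$$\sup_\psi\ \mathbb E\Big[\inf_{s\in\mathbb R}\mathbb E\big[(Y-s)^2+\psi_Z(Y-s)\mid X\big]\Big],$$
*where the supremum is over bounded continuous $\psi_1,\dots,\psi_m$ with $\sum_z\pi_z\psi_z=0$.*

The dual problem is concave and involves only the observed distribution. Each $\psi$ gives a lower bound on the best invariant risk, and these bounds are tight. They can therefore certify, at the population level, that a given invariant predictor is nearly optimal.

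## 5 Examples

**An injective linearization.** Let $(X,\varepsilon)$ given $Z=z$ be standard bivariate Gaussian with correlation $c_z$, where the $c_z$ are distinct. Dunker et al. (2014, Example 1) show that the linearized restriction is injective on mean-zero functions whenever $|c_z|$ is not constant. Here $A_t=\operatorname{span}\{e^{itc_zx}:z\le m\}$, and taking divided differences shows that $W$ consists of the polynomials of degree less than $m$. A binary instrument therefore identifies $\mathbb Ef^0(X)$, $\mathbb E[Xf^0(X)]$ and their linear combinations, but no other linear functional. Since (T3) holds with $\rho=0$, there are other exact solutions arbitrarily close to $f^0$ in the supremum norm.

**A simulation design.** Saengkyongam et al. (2022) simulate from $X:=Z\epsilon_X+\alpha Z+U$ and $Y:=f^0(X)-4U+\epsilon_Y$ with Gaussian noise. Take $Z\in\{0,1\}$. By Corollary 2.2, the identified linear functionals are spanned by $\mathbb E[f^0(X)\mid Z=0]$ and $\mathbb E[f^0(X)\mid Z=1]$, for every $\alpha$. Any recovery of $f^0$ by a neural network in this design must therefore also rely on the function class or on regularization.

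## 6 Conclusion and Future Work

With continuous covariates and light-tailed noise, an independent instrument with $m$ values identifies at most $m$ linearly independent functionals of an unrestricted causal function. The known gains from independence arise in combination with restrictions on the function or on the first stage. Theorem 2.3 shows that heavy tails are a further source of identification.

Our results do not describe the continuous solutions in a given design, and they do not cover instruments with infinite support. We also leave open the irregular noise laws that satisfy neither Carleman's nor Krein's condition.

## A Proofs

The proof of Theorem 2.1 uses Theorem 3.1. The latter is proved in Section A.4 and relies only on Section A.1.

### A.1 Preliminaries: Null Kernels

A *kernel* is a measurable family $\lambda=(\lambda_x)$ of complex measures on $\mathbb R$ whose total variations are $\mu$-integrable. We call it *null* if $\int\hat\lambda(x,t)a_z(x,t)\,\mu(dx)=0$ for all $z$ and all real $t$. Null kernels form a vector space that is closed under convolution with a fixed finite measure. It is also closed under taking real parts, since $a_z(x,-t)=\overline{a_z(x,t)}$. Because $\varepsilon\perp\!\!\!\perp Z$,
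$$\text{every kernel that does not depend on }x\text{ satisfies (2).}\tag{3}$$
Each weight $w$ is submultiplicative. The measures that integrate $w$ therefore form a commutative Banach algebra $M_w$ under convolution, and $L^1_w:=L^1(w\,ds)$ is an ideal in it.

We now fix a set $O\subset\mathbb R^d$, kernels $q_1,\dots,q_m$ on $O$, and a set $\Sigma\subset\mathbb C$ of frequencies.

- In (S1) and (S2), let $O=\mathbb R^d$ and $q_{z,x}:=\pi_z^{-1}\mathbb P(\varepsilon\in\cdot\,,Z=z\mid X=x)$, so that $\hat q_z=a_z$. Let $\Sigma=\mathbb R$ in (S1) and $\Sigma=\{|\operatorname{Im}t|\le\beta\}$ in (S2).
- In (S3), let $\Sigma=\mathbb C$ and let $O$ be a *cell of radius* $R>0$. This means that $\mu(O)>0$ and that, for some constants $c_z$, we have $|\gamma_z-c_z|+\rho\le R$ on $O$ for all $z$. Let
$$q_{z,x}:=\pi_z^{-1}\mathbb P(\gamma_z(X)-c_z+B\in\cdot\,,Z=z\mid X=x).$$
These measures are supported in $[-R,R]$, and for $x\in O$,
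$$a_z(x,t)=e^{itc_z}\,\mathbb E[e^{itN}\mid Z=z]\ \hat q_z(x,t).\tag{4}$$

Let $Q_t$ be the span of the functions $\hat q_z(\cdot,t)$ on $O$. In the constructions for a given $O$, the letter $r$ denotes $\max_{t\in\mathbb R}\dim Q_t$. Nothing in this subsection depends on $L$.

**Lemma A.1** (Frames). *For every $t_0\in\Sigma$, there are kernels $u_1,\dots,u_r$ on $O$ such that:*

*(a) the functions $\hat u_j(\cdot,t_0)$ are linearly independent in $L^1(O,\mu)$;*

*(b) $\hat u_j(\cdot,t)\in Q_t$ for all real $t\ne t_0$;*

*(c) $\int_O\int w\,d|u_{j,x}|\,\mu(dx)<\infty$.*

*In (S2), (c) also holds with $\beta$ replaced by any $\beta'<\beta_0$. In (S3), all $u_{j,x}$ are supported in $[-R,R]$. If $t_0=0$, then $x\mapsto|u_{j,x}|(\mathbb R)$ is square-integrable.*

*Proof.* In (S1) under (CR), choose $r$ of the $q_z$ whose transforms are independent at $t_0$.

In all other cases, start from $r$ of the $q_z$ whose transforms are independent at some real $t_1$, and call them $u_1,\dots,u_r$. Choose bounded functions $b_1,\dots,b_r$ such that
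$$\Theta(t):=\det\Big(\int_Ob_i\,\hat u_j(\cdot,t)\,d\mu\Big)_{i,j}$$
is nonzero at $t_1$.

We claim that $\Theta$ vanishes at most to finite order at $t_0$. In (S2) and (S3), this holds because $\Theta$ is analytic on a connected neighborhood of $\Sigma$. In (S1), the variation of $\int b\,q_{z,x}\,\mu(dx)$ is dominated by $\|b\|_\infty$ times the law of $\varepsilon$. Hence $\Theta$ is the transform of a measure dominated by a multiple of the law of a sum of $r$ independent copies of $\varepsilon$. This gives $|\Theta^{(k)}|\le Cr^k\,\mathbb E|\varepsilon|^k$. By (T1) and the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3), a function with these bounds that is flat at one point vanishes identically. The claim follows.

For a measure $q$, let $\Delta q$ be the measure with density
$$s\mapsto i\int e^{it_0(y-s)}\operatorname{sgn}(y)\,\mathbf 1\{s\text{ lies between }0\text{ and }y\}\,q(dy).$$
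Then $\widehat{\Delta q}(t)=(\hat q(t)-\hat q(t_0))/(t-t_0)$. The operator $\Delta$ preserves support in $[-R,R]$. For $k\ge0$ and $\beta'\ge|\operatorname{Im}t_0|$, it satisfies
$$\int(1+|s|)^ke^{\beta'|s|}\,d|\Delta q|\le\int(1+|s|)^{k+1}e^{\beta'|s|}\,d|q|.\tag{5}$$

If (a) fails, there is a relation $\sum_i\theta_i\hat u_i(\cdot,t_0)=0$ with some $\theta_j\ne0$. Replace $u_j$ by $\Delta(\sum_i\theta_iu_i)$. This preserves (b) and multiplies $\Theta$ by $\theta_j/(t-t_0)$. By (5) and the assumed moments, all the stated integrability properties hold after any finite number of replacements. For the last of them, note that the total mass is at most $C\,\mathbb E[(1+|\varepsilon|)^k\mid X=x]$ for some $k$ when $t_0=0$, and is bounded in (S3). In particular, $\Theta$ remains continuous at $t_0$. Since its original order of vanishing is finite, the procedure stops, and then (a) holds. $\square$

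We fix one such *frame* for each $t_0\in\Sigma$. For the frame at $0$, the maps $t\mapsto\hat u_j(\cdot,t)$ are continuous in $L^2$ by dominated convergence. They therefore form a basis of $Q_t$ for small real $t\neq0$. Hence, in the sense of orthogonal projections,
$$Q_t\to\operatorname{span}\{\hat u_j(\cdot,0):j\le r\}\qquad(t\to0,\ t\ne0).\tag{6}$$

Given a frame and bounded complex functions $b_0,\dots,b_r$ that vanish outside $O$, define
$$D[b_1,\dots,b_r]:=\det\Big(\int_Ob_i(x)\,u_{j,x}\,\mu(dx)\Big)_{i,j\le r}\in M_w,$$
where products are convolutions, and
$$\lambda[b_0,\dots,b_r]_x:=\sum_{i=0}^r(-1)^i\,b_i(x)\,D[b_0,\dots,b_{i-1},b_{i+1},\dots,b_r].\tag{7}$$
Let $\mathcal D$ be the set of all measures $D[b_1,\dots,b_r]$, over all frames and all $b_i$. By (a), their transforms have no common zero in $\Sigma$.

**Lemma A.2** (Exact perturbations). *The kernel (7) is null.*

*Proof.* The transform $\hat\lambda(x,t)$ is the determinant of the matrix with rows
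$$\Big(b_i(x),\ \int b_i\hat u_1(\cdot,t)\,d\mu,\ \dots,\ \int b_i\hat u_r(\cdot,t)\,d\mu\Big),\qquad i=0,\dots,r.\tag{8}$$
Integrating it against $\hat u_j(x,t)\,\mu(dx)$ produces two equal columns and gives zero. Let $t\ne t_0$ be real. If the $\hat u_j(\cdot,t)$ are independent, they span $Q_t$. If they are dependent, so are the last $r$ columns, and $\hat\lambda(\cdot,t)=0$. In both cases $\int\hat\lambda(\cdot,t)\hat q_z(\cdot,t)\,d\mu=0$ for all $z$. By continuity this holds for all real $t$. In (S3), the claim then follows from (4). $\square$

### A.2 Proof of Theorem 2.1

**Step (1): The space $W$, and part (i).** By (6) in setting (S1), $A_t$ converges to $W_{\mathbb C}:=\operatorname{span}\{\hat u_j(\cdot,0)\}$. Since $A_{-t}=\overline{A_t}$, the limit is closed under conjugation. It is thus the complexification of a real space $W$ of dimension $r$. It contains $p_z=\lim_{t\to0}a_z(\cdot,t)$, and hence $1=\sum_z\pi_zp_z$.

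Let $\nu$ be any solution with $\mathbb ES^2<\infty$. For small $t$, put
$$\chi(t):=\mathbb Ee^{it(\varepsilon+S)}\big/\,\mathbb Ee^{it\varepsilon}=1+it\,\mathbb ES+o(t).$$
Both $\varepsilon$ and $\varepsilon+S$ are independent of $Z$. Hence $\int(\hat\nu(\cdot,t)-\chi(t))\,a\,d\mu=0$ for all $a\in A_t$. Take $a=\hat u_j(\cdot,t)$ and divide by $t$. By dominated convergence,
$$t^{-1}(\hat\nu(X,t)-\chi(t))\to i\,(\mathbb E[S\mid X]-\mathbb ES)\quad\text{in }L^2.$$
We conclude that
$$\mathbb E[S\mid X=\cdot\,]-\mathbb ES\in W^\perp.\tag{9}$$
Taking $S=(f^0-f)(X)$ with $f\in\mathcal F_{\rm ind}$ proves (i).

**Step (2): Randomized solutions with a prescribed mean.** In (S1) and (S2), let $\mathcal B$ be the space of bounded real functions. In (S3), also require that they vanish outside one of the cells $O_M:=\{\max_z|\gamma_z|\le M\}$. The space $\mathcal B$ is dense in $L^2(\mu)$. Since $W$ is finite-dimensional, $\mathcal B\cap W^\perp$ is dense in $W^\perp$.

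Let $b_0\in\mathcal B\cap W^\perp$ be nonzero. In (S1) and (S2), the frame at $0$ satisfies $\int b_0\hat u_j(\cdot,0)\,d\mu=0$ for all $j$.

The same holds in (S3) for the frame on $O=O_M$, once $M$ is so large that $b_0$ vanishes outside $O_M$ and restriction to $O_M$ is injective on $W$. Indeed, by (4), $Q_t$ is the restriction of $A_t$ to $O_M$ for small $t$. The limit in (6) is therefore the restriction of $W_{\mathbb C}$.

Choose bounded $b_1,\dots,b_r$ with $\int b_i\hat u_j(\cdot,0)\,d\mu=\mathbf 1\{i=j\}$, and let $\lambda:=\operatorname{Re}\lambda[b_0,\dots,b_r]$. This kernel is null, and (8) gives $\lambda_x(\mathbb R)=b_0(x)$. By (7), there is a symmetric positive measure $\kappa\in M_w$ with $|\lambda_x|\le\kappa$ for all $x$. In (S3), it can be taken to have compact support. Let $\xi:=\kappa(\mathbb R)$, write $\tau_\xi$ for translation by $\xi$, and set
$$\nu_x:=\frac{\tau_\xi(\kappa+\lambda_x)+\tau_{-\xi}(\kappa-\lambda_x)}{2\xi}.$$
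This is a probability measure with mean $b_0(x)$. It is the sum of a null kernel and a kernel that does not depend on $x$, so it is a solution by (3). Adding a constant to $S$ gives another solution.

**Step (3): Parts (ii) and (iii).** We may assume that $1$ is among the $v_j$. Let $E$ be the image of $W^\perp+\mathbb R$ under $b\mapsto(\langle v_j,b\rangle)_j$, and let $y\in E$ be the image of $f^0-\tilde f$. By (9), $\Phi(\mathcal S_0)\subset E$. A dense subspace has the same image under a finite-dimensional continuous linear map. Hence every point of $E$ is attained by a solution from Step (2) or by a constant.

In (S1) and (S2), this gives $\Phi(\mathcal S_0)=E$. In (S3), choose finitely many such solutions whose images have a convex hull containing a neighborhood of $y$ in $E$. Then choose $L>7m\rho$ so large that they all belong to $\mathcal S_0$.

In each setting, $y$ lies in the relative interior of $\Phi(\mathcal S_0)$. Theorem 3.1 gives a deterministic solution $\delta$ with $\Phi(\delta)=y$. Since $1\in W$, we have $\langle1,\delta\rangle=\langle1,f^0-\tilde f\rangle=0$. Thus $f:=f^0-\delta$ satisfies (ii), and the three settings give the three statements in (iii).

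**Step (4): Part (iv).** Work in (S1), and take $b_0$ and $\nu$ from Step (2), with $S\sim\nu_X$. Mix $\nu$, with weight $\theta>0$, and the zero solution, with weight $1-\theta$. Apply Theorem 3.1 with the functionals $1$ and $b_0$. The resulting $\delta_n$ have mean zero and satisfy
$$\langle b_0,\delta_n\rangle=\theta\|b_0\|_2^2\ne0,\qquad\|\delta_n\|_2^2\to\theta\,\mathbb ES^2.$$
Letting $\theta$ be small proves the first claim.

For the second, work in (S3), and let $S$ be uniform on $[-L/2,L/2]$ and independent of $X$. Its mean $0$ is interior to the set $(-L,L)$ of possible means. Theorem 3.1 gives mean-zero deterministic solutions, bounded by $L$, that converge in law to $S$. They are eventually nonzero. $\square$

### A.3 Proof of Theorem 2.3

Since $\int\underline p\le1$ and (1) holds, there is a function $F$ in the Hardy space $H^1$ of the upper half-plane with $|F|=\underline p$ almost everywhere on $\mathbb R$ (Garnett, 1981, Chapter II). Its transform $\hat F(t)=\int e^{ite}F(e)\,de$ is not identically zero, and it vanishes for $t\ge0$. After multiplying $F$ by some $e^{ice}$ with $c$ real, we may assume that $\sup\{t:\hat F(t)\ne0\}=0$.

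Let $s_k:=2^{-k}$ and $H_k(e):=\operatorname{Re}(e^{is_ke}F(e))$. Then $|H_k|\le\underline p$, and
$$\hat H_k(t)=\tfrac12\overline{\hat F(s_k-t)}\qquad\text{for }t\ge0.$$
So $\hat H_k$ vanishes on $[0,s_k]$, and there is $t_k\in(s_k,s_{k-1})$ with $\hat H_k(t_k)\ne0$. Note that $\hat H_j(t_k)=0$ for $j<k$.

Let $(\phi_k)_{k\ge1}$ list the functions $\mathbf 1_C-\mu(C)$, for rational boxes $C$, so that each occurs infinitely often. Choose $c_k>0$ inductively, decreasing so fast that
$$\sum_kc_k\le1,\qquad\sum_{j>k}c_j\le t_k^2\,c_k\,|\hat H_k(t_k)|\quad\text{for all }k.$$
Put $\zeta(x,e):=\sum_kc_k\phi_k(x)H_k(e)$, so that $|\zeta(x,e)|\le\varrho(e\mid x)$, and define
$$\mathbb P(Z=1\mid X=x,\varepsilon=e):=\frac12+\frac{\zeta(x,e)}{2\varrho(e\mid x)}.$$
We have $\int\zeta(x,e)\,\mu(dx)=0$ and $\int\zeta(x,e)\,de=0$. Hence $Z$ is uniform, independent of $\varepsilon$ and independent of $X$.

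Let $\delta:=f^0-f\in L^1(\mu)$ satisfy $\varepsilon+\delta(X)\perp\!\!\!\perp Z$. Comparing the two conditional characteristic functions gives
$$\sum_jc_j\,\hat H_j(t)\int e^{it\delta}\phi_j\,d\mu=0\qquad\text{for all }t.$$
At $t=t_k$, the terms with $j<k$ vanish, and the terms with $j>k$ are at most $c_j$ in modulus. Therefore $|\int e^{it_k\delta}\phi_k\,d\mu|\le t_k^2$. Fix $\phi=\mathbf 1_C-\mu(C)$ and let $k\to\infty$ along the indices with $\phi_k=\phi$. By dominated convergence,
$$i\int\delta\,\phi\,d\mu=\lim_k\int\frac{e^{it_k\delta}-1}{t_k}\,\phi\,d\mu=0.$$
This holds for every rational box, so $\delta$ is constant. $\square$

### A.4 Proof of Theorem 3.1

In (S3), fix $R$ with $\rho<R<L/(7m)$. Using the values of $(\gamma_1,\dots,\gamma_m)$, partition $\mathbb R^d$, up to a null set, into countably many cells of radius $R$. In (S1) and (S2), the only cell is $\mathbb R^d$. The next two lemmas concern a fixed cell $O$.

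In (S3), let $J=[j_-,j_+]\subset[-mR,mR]$ be the smallest closed interval containing the supports of all $D\in\mathcal D$, and let $I':=\{y:y+J\subset I\}$. In the other settings, let $I':=\mathbb R$.

**Lemma A.3** (Density). *The functions $G*D$, with $D\in\mathcal D$, $G\in C_c^\infty(I')$ and $\int G=0$, span a dense subspace of $\{K\in L^1_w(I):\int K=0\}$.*

*Proof.* Let $T$ be a Borel function on $I$ with $|T|\le Cw$ that annihilates these functions. By the Hahn–Banach theorem, it suffices to show that $T$ is constant.

For each $D$, the function $y\mapsto\int T(y+s)D(ds)$ is almost everywhere constant on $I'$. Replace $T$ by its convolution with the derivative of a mollifier of arbitrarily small support. In (S3), decrease $L$ accordingly, keeping $L>7mR$. It then suffices to prove that a smooth $T$ with $|T|\le Cw$ and
$$\int T(y+s)\,D(ds)=0\qquad(y\in I',\ D\in\mathcal D)\tag{10}$$
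vanishes on $I$.

In (S1) and (S2), such a $T$ annihilates all translates of the family $\{G*D:G\in C_c^\infty(\mathbb R),D\in\mathcal D\}$. The transforms of this family have no common zero in $\Sigma$.

*Setting (S1).* Wiener's Tauberian theorem holds for polynomial weights (Beurling, 1938): the translates of a family in $L^1_w$ span a dense subspace if the transforms have no common real zero. Hence $T=0$.

*Setting (S2).* We use the theorem of Nyman (1950) and Korenblum (1958). It states that the translates of a family in $L^1(e^{\beta|s|}ds)$ span a dense subspace if the transforms have no common zero in $|\operatorname{Im}t|\le\beta$ and one of the transforms, $F$, satisfies
$$\limsup_{t\to\pm\infty}e^{-\pi|t|/(2\beta)}\log|F(t)|=0\quad\text{for both signs}.$$
Any nonzero $F=\hat G\hat D$ has this property. Indeed, $F$ is bounded and analytic in a strip $|\operatorname{Im}t|<\beta'$ with $\beta'>\beta$. If the property failed, the substitution $\omega=e^{\pm\pi t/(2\beta')}$ would give a bounded analytic function on the right half-plane that is $O(\exp(-c\,\omega^{\beta'/\beta}))$ on the positive axis. Such a function vanishes by the Phragmén–Lindelöf principle. Hence $T=0$.

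*Setting (S3).* Put $R':=mR$. After replacing $T(s)$ by $T(-s)$, (10) says that $T*D=0$ on $(-L+j_+,L+j_-)$.

For $a\in\{-5R',0,5R'\}$, let $N_a^D$ be the restriction of $(T\mathbf 1_{[a,L)})*D$ to $[a-R',a+R']$. Since $L>7R'$, the equation $T*D=0$ holds on $[-6R',6R']$. It follows that $N_a^D$ is supported in $a+\operatorname{conv}\operatorname{supp}D$, and that for consecutive points $a<b$,
$$(T\mathbf 1_{[a,b)})*D=N_a^D-N_b^D.\tag{11}$$
Convolve (11) with $D'\in\mathcal D$. The left side is then symmetric in $D$ and $D'$, and the two terms on the right have disjoint supports. Hence $N_a^D*D'=N_a^{D'}*D$ for each of the three points $a$. The function
$$F_a(t):=e^{-iat}\,\hat N_a^D(t)/\hat D(t)$$
therefore does not depend on the nonzero $D\in\mathcal D$. It is entire, because the $\hat D$ have no common zero.

Transforms of compactly supported measures have completely regular growth. Consequently, if a quotient of two such nonzero transforms is entire, it is of exponential type, and its indicator is the difference of the two indicators (Levin, 1980, Chapters I, III and V). These indicators are the support functions of the convex hulls of the supports. By the support property of $N_a^D$, each $F_a$ is zero or of exponential type zero.

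By (11), $\int_a^bT(s)e^{its}\,ds=e^{iat}F_a(t)-e^{ibt}F_b(t)$. Taking $(a,b)=(0,5R')$ shows that $F_0(iy)\to0$ as $y\to+\infty$. Taking $(a,b)=(-5R',0)$ shows the same as $y\to-\infty$. An entire function of exponential type zero that is bounded on a line is constant. So $F_0=0$, and $N_0^D=0$ for all $D$.

Consequently, $(T\mathbf 1_{[0,L)})*D$ vanishes on $(-\infty,L+j_-)$. By Titchmarsh's theorem, the lower endpoints of the supports of compactly supported measures add under convolution (Hörmander, 1990, Section 4.3). Choosing $D$ with $\min\operatorname{supp}D$ arbitrarily close to $j_-$ gives $T=0$ on $[0,L)$. Likewise, $(T\mathbf 1_{(-L,0)})*D$ vanishes on $(-L+j_+,\infty)$, and the upper endpoints give $T=0$ on $(-L,0)$. $\square$

**Lemma A.4** (Oscillations are nearly null). *Let $K\in L^1_w$ be real, with compact support in $I$ and $\int K=0$. Let $\phi_n$ be real functions that vanish outside $O$, satisfy $|\phi_n|\le1$, and tend to zero in the weak-star topology of $L^\infty(\mu)$. For every $\eta>0$, there are real null kernels with densities $\lambda_n(x,s)$, and functions $\kappa_n\ge0$, such that*
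$$\int\lambda_n(x,s)\,ds=0,\qquad|\lambda_n(x,s)-\phi_n(x)K(s)|\le\kappa_n(s),\qquad\limsup_n\int\kappa_nw\le\eta.$$
*In (S3), each $\kappa_n$ has compact support in $I$.*

*Proof.* By Lemma A.3, there is a finite sum $\tilde K=\sum_lG_l*D[b^l_1,\dots,b^l_r]$ with $\int|\tilde K-K|w\le\eta$. Each term has its own frame. With the same frames, let
$$\lambda_n:=\operatorname{Re}\sum_lG_l*\lambda[\phi_n,b_1^l,\dots,b_r^l].$$
This kernel is null by Lemma A.2, and it has mass zero because $\int G_l=0$. Let $D_{n,l,i}\in\mathcal D$ be the determinant that multiplies $b^l_i(x)$ in (7), for $i\geq1$. The pointwise bound and the support claim hold with
$$\kappa_n:=|\tilde K-K|+\sum_l\sum_{i=1}^r\|b_i^l\|_\infty\,|G_l*D_{n,l,i}|.$$
Expand $D_{n,l,i}$ along the row containing $\phi_n$. Then $G_l*D_{n,l,i}$ is a finite sum of convolutions of fixed elements of $M_w$ with the functions
$$\int_O\phi_n(x)\,(G_l*u_{j,x})\,\mu(dx).$$
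These functions tend to zero in $L^1_w$. Indeed, $(x,s)\mapsto(G_l*u_{j,x})(s)$ lies in $L^1(\mu\otimes w\,ds)$ by Lemma A.1(c). It can be approximated there by finite sums of products of a function of $x$ and a function of $s$, and for these the claim is weak-star convergence. $\square$

**The space of solutions.** Identify a Markov kernel $\nu$ with the finite measure $w(s)\,\nu_x(ds)\,\mu(dx)$. Our convergence is then weak convergence of finite measures, which is completely metrizable. The Markov kernels form a closed subset, as one sees by testing against $b(x)/w(s)$ for bounded continuous $b$.

If $\nu_n\to\nu$, then the variables $w(S_n)$ are uniformly integrable. Since the law of $X$ is fixed, approximating $b$ in $L^1(\mu)$ by continuous functions gives
$$\mathbb E[b(X)\psi(S_n)]\to\mathbb E[b(X)\psi(S)]\tag{12}$$
for bounded measurable $b$ and continuous $\psi$ with $|\psi|\le Cw$. Hence the closure $\mathcal S$ of $\mathcal S_0$ consists of solutions with values in $\bar I$. Since $s^2\le Cw(s)$ on $\bar I$, the map $\Phi$ is continuous on $\mathcal S$, by (12) and the Cauchy–Schwarz inequality.

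We measure randomness by
$$V(\nu):=\mathbb E\operatorname{Var}(\tanh S\mid X)=\inf_{b\text{ bounded}}\mathbb E(\tanh S-b(X))^2.$$
By (12), $V$ is upper semicontinuous. It is Lipschitz with respect to the total variation distance of the laws of $(X,S)$, and it vanishes exactly at the deterministic kernels.

**Lemma A.5** (Removing most of the randomness). *Every $\nu\in\mathcal S$ is the limit of a sequence $\nu_n\in\mathcal S_0$ with $V(\nu_n)\to0$.*

*Proof.* It suffices to treat a dense set of $\nu\in\mathcal S_0$. Adding small independent noise with a smooth, compactly supported density to $S$ preserves $\mathcal S_0$. We may therefore assume that $\nu_x$ has a density $\varrho(x,s)$ that is continuous in $s$.

Fix $\eta\in(0,1)$. Take disjoint intervals $I_1,\dots,I_H$ of length at most $\eta$, with closures in $I$, and let $K_j$ be the uniform density on $I_j$. Take a finite union $O^*$ of cells, and put
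$$\theta_j(x):=\mathbf 1_{O^*}(x)\,|I_j|\inf_{s\in I_j}\varrho(x,s),\qquad\theta:=\sum_j\theta_j,\qquad\varrho_0:=\varrho-\sum_j\theta_jK_j\ge0.$$
By dominated convergence, the intervals and $O^*$ can be chosen such that $\iint\varrho_0\,w\,ds\,d\mu\le\eta$.

Since $\mu$ has no atoms, for each $n$ there is a partition $E_{n,1},\dots,E_{n,H}$ of $\mathbb R^d$ such that the functions $\phi_{n,j}:=\theta\mathbf 1_{E_{n,j}}-\theta_j$ have $\mu$-integral zero over every dyadic cube of side $2^{-n}$. Then $|\phi_{n,j}|\le1$ and $\sum_j\phi_{n,j}=0$, and $\phi_{n,j}\to0$ in the weak-star topology. Consider the Markov kernels with densities
$$\sigma_n:=\varrho_0+\theta\sum_j\mathbf 1_{E_{n,j}}K_j=\varrho+\sum_j\phi_{n,j}\,(K_j-K_1).$$
The second expression shows that $\sigma_n\to\nu$. The first shows that $V(\sigma_n)\le\eta^2+4\eta$, because for each $x$ all mass except that of $\varrho_0(x,\cdot)$ lies in a single interval $I_j$.

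The $\sigma_n$ need not be solutions. Apply Lemma A.4 to $\phi_{n,j}\mathbf 1_O$ and $K_j-K_1$, for every $j$ and every cell $O\subset O^*$, with $\eta$ divided by the number of these pairs. Summing gives null densities $\lambda_n$ of mass zero and functions $\kappa_n\geq0$ with
$$|\varrho(x,s)+\lambda_n(x,s)-\sigma_n(x,s)|\le\kappa_n(s),\qquad\limsup_n\int\kappa_nw\le\eta.$$
Define $\nu_n$ by the density
$$\frac{\varrho(x,s)+\lambda_n(x,s)+\kappa_n(s)}{1+\int\kappa_n}.$$
The numerator is at least $\sigma_n\ge0$, and the density integrates to one for each $x$. Each of the three terms satisfies the linear condition (2), the last one by (3). Hence $\nu_n\in\mathcal S_0$.

For large $n$, the $L^1(\mu\otimes w\,ds)$ distance between this density and $\sigma_n$ is at most $C\eta$, where $C$ depends only on $\nu$. In particular, $V(\nu_n)\le C'\eta$. Letting $\eta\to0$ along a diagonal sequence proves the lemma. $\square$

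**Conclusion of the proof.** Let $y=\Phi(\nu)$ lie in the relative interior of $\Phi(\mathcal S_0)$. The first claim of the theorem is the case $\Phi=0$. The set $\mathcal S_y:=\{\nu'\in\mathcal S:\Phi(\nu')=y\}$ is closed, and hence completely metrizable. Fix finitely many elements of $\mathcal S_0$ whose images have a convex hull containing a relative neighborhood of $y$.

Let $\nu'\in\mathcal S_y$, and take $\nu_n\to\nu'$ from Lemma A.5. Then $\Phi(\nu_n)\to y$ within the affine hull of $\Phi(\mathcal S_0)$. We can therefore mix $\nu_n$ with a convex combination of the fixed elements, with weight tending to zero, so that the mixture lies in $\mathcal S_y$. The mixtures still converge to $\nu'$, and $V$ still tends to zero along them.

The open sets $\{V<1/n\}$ are thus dense in $\mathcal S_y$. By Baire's theorem, so is their intersection, which consists of deterministic solutions. $\square$

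### A.5 Proof of Corollary 3.2

Fix $y\in\mathbb R$. Since $v\notin W$, Theorem 2.1 gives $f\in\mathcal F_{\rm ind}$ with $\langle v,f\rangle=y$. Since $\mathcal G$ is a dense subspace, there are $f_k\in\mathcal G$ with $f_k\to f$ in $L^2(\mu)$ and $\langle v,f_k\rangle=y$.

Put $Y_k:=f_k(X)+(Y-f(X))$. Then $(X,Y_k,Z)$ follows an IV model with causal function $f_k$, so under its law $\hat C_n$ contains $y$ with probability at least $1-\alpha$. Given $(X,Z)$, the variable $Y_k$ is a translate of $Y$ by $(f_k-f)(X)$, which tends to zero in probability. Translation is continuous in $L^1(\mathbb R)$, so the law of $(X,Y_k,Z)$ converges to that of $(X,Y,Z)$ in total variation. The same holds for the $n$-fold products, and the claim follows. $\square$

### A.6 Proof of Theorem 4.1

**Step (1): The relaxation is exact.** The inequality "$\ge$" is clear. For the converse, let $\hat Y\in\mathcal P_{\rm inv}$. Then $S:=f^0(X)-\hat Y$ defines an element of $\mathcal S_0$ in setting (S1) with $p=2$. Take $\delta_n$ from Theorem 3.1, so that $f^0-\delta_n\in\mathcal F_{\rm inv}$.

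By (12), the characteristic functions of $\varepsilon+\delta_n(X)$ converge to that of $\varepsilon+S=Y-\hat Y$. The squares of these variables are uniformly integrable. Hence $\mathbb E\,\ell(\varepsilon+\delta_n(X))\to\mathbb E\,\ell(Y-\hat Y)$.

**Step (2): Duality.** Let $\mathcal K$ be the convex set of Markov kernels with $\mathbb ES^2<\infty$, now with the topology of convergence in law of $(X,S)$. For this topology, (12) holds with bounded $\psi$. It follows that $(\varepsilon+S,Z)$ converges in law, too. The Lagrangian
$$\mathcal L(\nu,\psi):=\mathbb E\big[(\varepsilon+S)^2+\psi_Z(\varepsilon+S)\big]$$
is therefore lower semicontinuous in $\nu$. It is affine in each argument. Its supremum over $\psi$ is the risk if $\nu$ is a solution, and $+\infty$ otherwise. In particular, $\sup_\psi\inf_\nu\mathcal L$ is at most the primal value.

Let $c$ be smaller than the primal value. The closed sets $\{\nu:\mathcal L(\nu,\psi)\le c\}$ have empty intersection. The set for $\psi=0$ is compact, by tightness and Fatou's lemma. So finitely many of them, for $\psi^1,\dots,\psi^k$, already have empty intersection. The convex set $\{(\mathcal L(\nu,\psi^i))_{i\le k}:\nu\in\mathcal K\}$ is then disjoint from $(-\infty,c]^k$. A separating hyperplane gives a convex combination $\psi$ of the $\psi^i$ with $\inf_\nu\mathcal L(\nu,\psi)\ge c$. Hence there is no duality gap.

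Finally,
$$\inf_{\nu\in\mathcal K}\mathcal L(\nu,\psi)=\mathbb E\Big[\inf_s\mathbb E\big[(\varepsilon+s)^2+\psi_Z(\varepsilon+s)\mid X\big]\Big].$$
Indeed, the inner expression is continuous in $s$, so near-minimizers can be chosen measurably among the rationals. They lie within a bounded distance of $-\mathbb E[\varepsilon\mid X]$, since $\psi$ is bounded, and are thus square-integrable. Replacing $s$ by $f^0(X)-s$ gives the stated formula. $\square$
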